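# Only Polytopic Parameter Sets Guarantee an Exact Conic Representation of the Maximal Robust Positively Invariant Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines the shapes of matrix uncertainty for which a finitely determined maximal robust positively invariant set can always be written as a conic constraint. The state-transition matrix depends affinely on a parameter in a compact convex set, the matrix family is uniformly exponentially stable, and the constraint and disturbance sets are polytopes. Polytopic parameter sets are known to give polyhedral maximal sets. For every other parameter set, we construct an inclusion with 40 states, box constraints, and determination index three whose maximal set has no description by finitely many semidefinite, exponential, and power cone constraints, even with auxiliary variables. For ellipsoidal parameter sets, three is the smallest such index. The proof shows that the nonnegative multi-affine functions on a product of three nonpolytopic compact convex sets never admit such a description. In sufficiently high dimension, the failure occurs on an open set of system matrices. For disturbance-free Gaussian families below the stability threshold, under box constraints, its probability tends to one as the dimension grows. It also occurs for a family with a single norm-bounded uncertainty block.

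**Keywords:** Set invariance, linear difference inclusions, semidefinite representability, conic programming

## 1. Introduction

### 1.1. Background and Related Work

Maximal invariant sets are commonly used as constraints in optimization problems, for example as terminal sets in predictive control. Their usefulness therefore depends on how they can be represented. Exact half-space descriptions are available for linear systems with polyhedral constraints [2], with additive disturbances [3], with polytopic matrix uncertainty [4], and with both kinds of uncertainty [5].

Wang and Axehill [1] recently established nonemptiness and finite-determination results that do not depend on the shape of the matrix family. Their exact implementations allow any bounded disturbance set, but require a finite or polytopic family. This raises a question that does not appear to have been studied. *If linear programming is replaced by conic programming, which other shapes of matrix uncertainty admit an exact implementation?*

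Ellipsoids are the obvious candidates. They turn a robust linear inequality into a second-order cone constraint, and norm-bounded inclusions are a standard setting for linear matrix inequalities [6]. Known negative results do not settle the question. The NP-hardness of robust semidefinite programming [7] and the lower bounds for Lyapunov certificates in [8] concern growth of complexity along a sequence of instances. They do not exclude a finite description of each instance.

Scheiderer [9] found the first convex semialgebraic sets with no semidefinite representation. Later examples include separable quantum states [10], copositive cones [11,12], and certain hyperbolicity cones [13]. These results concern particular algebraic families, whereas the question above requires an obstruction for an arbitrary nonpolytopic shape.

### 1.2. Scope and Main Contributions

The first contribution is an exact reduction. For a given parameter set $\Theta$, all maximal sets of regular instances (Definition 2) with determination index at most $q$ are representable if and only if the cone of nonnegative multi-affine functions on $\Theta^q$ is representable (Theorem 1).

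The second contribution shows that this cone is never conic representable when it has three nonpolytopic factors (Theorem 2). Hence polytopes are the only parameter sets that guarantee representability (Theorem 3). For three disks and semidefinite representations, Theorem 2 follows from Fawzi [10, Theorem 3]. What is new is the passage to arbitrary shapes and to representations that also use exponential and power cones. The proof builds on the factorization principle of [14], the local sums-of-squares method of [9,10], a polynomial of Choi and Lam [15], and a boundary rescaling that goes back to Benzécri [16].

The third contribution concerns two standard models. Nonrepresentability is typical for large, stable, disturbance-free Gaussian families over a nonpolytopic parameter set (Theorem 4). It also occurs for a family of the form $A+B\Delta C$ with $\|\Delta\|_2\le1$ (Theorem 5).

All results concern exact representations. They do not exclude approximations, and a particular nonpolytopic family may still have a polyhedral maximal set.

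### 1.3. Organization

Section 2 fixes the setting. Section 3 characterizes polytopic parameter sets, Section 4 treats random and norm-bounded families, and Section 5 lists open questions. The two longest proofs are in the Appendix.

## 2. Preliminaries and Linear Difference Inclusions

### 2.1. Notation and Preliminaries

The dual cone of a set $\mathcal S$ is $\mathcal S^*:=\{z:\langle z,x\rangle\ge0\ \forall x\in\mathcal S\}$. For nonempty $\mathcal S$, the set $\mathcal S^{**}$ is its closed convex conic hull.

A set or function is called *definable* if it is first-order definable, with real parameters, in the real field with exponentiation. This includes all semialgebraic sets. We use the following standard facts [17–19].

- **(D1)** A definable family of nonempty sets has a definable selection.
- **(D2)** A definable function on an open box is analytic on a smaller open box. If finitely many definable sets cover an open box, one of them contains an open box.
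- **(D3)** The extreme points of a definable compact convex planar set consist of finitely many points and finitely many arcs $\{(u,\psi(u)):u\in J\}$. Here $J$ is an open interval, $\psi$ is definable and analytic, and $\psi''$ has no zeros.

Fact (D3) follows by applying analytic cell decomposition to the upper and lower boundary functions.

**Definition 1.** A set is *conic representable* if it equals
$$\{\pi(y):L(y)\in\mathcal K\},\tag{2.1}$$
where $\pi$ and $L$ are affine maps on a finite-dimensional space, and $\mathcal K$ is a finite product of positive semidefinite cones and definable closed convex cones in spaces of dimension at most three. It is *semidefinite representable* if positive semidefinite cones suffice.

This covers linear, second-order cone, semidefinite, exponential, and power cone constraints, with arbitrary real coefficients.

For a nonempty set (2.1), replace $\mathcal K$ by its smallest face containing all feasible values $L(y)$, and restrict to the span of that face. The representation keeps its type and becomes strictly feasible. By conic duality, an affine function $\ell$ is then nonnegative on the set if and only if
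$$\ell(\pi(y))\equiv\langle z,L(y)\rangle+c\quad\text{for some }z\in\mathcal K^*,\ c\ge0.\tag{2.2}$$
Consequently, both classes in Definition 1 are closed under $\mathcal S\mapsto\mathcal S^*$. They are also closed under finite intersections, affine images, and affine preimages.

A *parameter set* is a nonempty compact convex subset of a Euclidean space. A function of $q$ vector arguments is *multi-affine* if it is affine in each argument. For parameter sets $\Theta_j\subset\mathbb R^{d_j}$, let
$$\mathcal P(\Theta_1,\dots,\Theta_q)$$
be the closed convex cone of multi-affine functions on $\prod_j\mathbb R^{d_j}$ that are nonnegative on $\prod_j\Theta_j$. When all factors equal $\Theta$, we write $\mathcal P_q(\Theta)$.

### 2.2. Linear Difference Inclusion

Given a parameter set $\Theta\subset\mathbb R^d$ and a *pencil* $(A_0,\dots,A_d)$ of real $n\times n$ matrices, consider
$$x_{k+1}=A(\theta(k))x_k+w_k,\qquad A(\theta):=A_0+\sum_{i=1}^d\theta_iA_i.\tag{2.3}$$
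The values $\theta(k)\in\Theta$ and $w_k\in\mathcal W$ are arbitrary. The disturbance set $\mathcal W$ and the constraint set $\mathcal X=\{x:Hx\le h\}$ are nonempty polytopes.

Following [1], let $\mathcal Y_k$ be the set of initial states from which every trajectory has $x_k\in\mathcal X$, and put $\mathcal X_k:=\bigcap_{j\le k}\mathcal Y_j$. The standard, self-restricted, and incremental iterations of [1] all generate these sets. The maximal robust positively invariant set is
$$\mathcal M=\bigcap_{k\ge0}\mathcal X_k.$$
Its *determination index* is the least $k$ with $\mathcal M=\mathcal X_k$. This equality holds whenever $\mathcal X_k\subseteq\mathcal Y_{k+1}$ [1, Theorem 3].

The family $A(\Theta)$ is *uniformly exponentially stable* if there are $c\ge1$ and $\rho<1$ such that all its products of length $k$ have norm at most $c\rho^k$. Let $\mathcal R$ be the Kuratowski upper limit of the sets reachable from the origin in $k$ steps.

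**Definition 2.** An instance of (2.3) is *regular* if $A(\Theta)$ is uniformly exponentially stable and $\mathcal R\subset\operatorname{int}\mathcal X$.

For a regular instance, $\mathcal M$ is nonempty and finitely determined [1, Theorem 5]. If $\Theta$ is a polytope, so is $\mathcal M$ [1, Corollary 8].

## 3. Representability of the Maximal Robust Positively Invariant Set

### 3.1. Reduction to Multi-Affine Functions

For the row $H_\ell$ and a parameter sequence $\boldsymbol\theta\in\Theta^k$, define the worst-case slack
$$s_{\ell,k}(x,\boldsymbol\theta):=h_\ell-\max_{w_0,\dots,w_{k-1}\in\mathcal W}H_\ell x_k,\qquad x_0=x.$$
Then $x\in\mathcal M$ exactly when all slacks are nonnegative. For a word $\alpha=i_1\cdots i_k$ over $\{0,\dots,d\}$, write $A_\alpha:=A_{i_1}\cdots A_{i_k}$.

The next proposition recovers $\mathcal P_q(\Theta)$ from a single boundary point of $\mathcal M$.

**Proposition 1.** *Let $A(\Theta)$ be uniformly exponentially stable and let $q\ge1$. Suppose that there are $x^\star$ and $\delta>0$ such that:*

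*(i) $s_{1,q}(x^\star,\cdot)=0$ on $\Theta^q$;*

*(ii) $s_{\ell,k}(x^\star,\cdot)\ge\delta$ on $\Theta^k$ for all $(\ell,k)\ne(1,q)$;*

*(iii) the rows $H_1A_\alpha$ with $|\alpha|=q$ are linearly independent.*

*Then $\mathcal M\ne\mathcal X_{q-1}$. If $\mathcal M$ is conic (semidefinite) representable, so is $\mathcal P_q(\Theta)$.*

*Proof.* Let $\Lambda z$ be the multi-affine function
$$\boldsymbol\theta\mapsto H_1A(\theta(q-1))\cdots A(\theta(0))z.$$
Its coefficients are the numbers $H_1A_\alpha z$, so $\Lambda$ is surjective by (iii). By (i), we have $s_{1,q}(x^\star+z,\cdot)=-\Lambda z$ on $\Theta^q$. The matrix products are uniformly bounded, so (ii) keeps all other slacks positive for small $z$.

Hence $x^\star\in\operatorname{int}\mathcal X_{q-1}$. Moreover, $\mathcal M-x^\star$ lies in the closed convex cone
$$\mathcal C:=\{z:-\Lambda z\in\mathcal P_q(\Theta)\}\ne\mathbb R^n$$
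and agrees with it near the origin. Thus $x^\star\notin\operatorname{int}\mathcal M$, which proves the first claim. The second follows from $(\mathcal M-x^\star)^{**}=\mathcal C$ and $-\Lambda\mathcal C=\mathcal P_q(\Theta)$. ∎

**Theorem 1.** *Let $\Theta\subset\mathbb R^d$ be a parameter set and let $q\ge1$.*

*(i) If $\mathcal P_q(\Theta)$ is conic representable, so is $\mathcal X_q$ for every instance over $\Theta$. In particular, so is $\mathcal M$ whenever its determination index is at most $q$.*

*(ii) Suppose that $\mathcal P_q(\Theta)$ is not conic representable, and let $n\ge\sum_{j=0}^q(d+1)^j$. Then there are $\omega_0>0$ and a nonempty open set of pencils with the following property. For each of these pencils and*
$$\mathcal X=[-1,1]^n,\qquad\mathcal W=[-\omega,\omega]^n,\qquad0\le\omega\le\omega_0,$$
*the instance is regular, its determination index is $q$, and $\mathcal M$ is not conic representable.*

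*Both statements also hold with "semidefinite" in place of "conic".*

*Proof.* (i) Fix a row $\ell$, a time $k\le q$, and a sequence of vertices of $\mathcal W$. Then $h_\ell-H_\ell x_k$ is a multi-affine function of $\theta(0),\dots,\theta(q-1)$ whose coefficients are affine in $x_0$. The set $\mathcal X_q$ is defined by requiring these finitely many functions to belong to $\mathcal P_q(\Theta)$.

(ii) Translating $\Theta$ induces a linear bijection on pencils, so assume $\Theta\subset[0,\infty)^d$. Label basis vectors $e_\alpha$ by the words of length at most $q$, leaving any remaining basis vectors unlabeled. Let the first constraint be $e_\varnothing^\top x\le1$. Define a nominal pencil by
$$\bar A_ie_i=2e_\varnothing,\qquad\bar A_ie_{\alpha i}=e_\alpha\quad(1\le|\alpha|<q),$$
with $\bar A_i$ vanishing on all other basis vectors.

Products of length $q+1$ vanish, and $e_\varnothing^\top\bar A_\alpha=2e_\alpha^\top$ for $|\alpha|=q$. Let $\bar x:=\frac12e_{0\cdots0}$, with $q$ zeros. For every parameter sequence, the undisturbed nominal trajectory from $\bar x$ is
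$$\tfrac12e_{0\cdots0},\ \dots,\ \tfrac12e_0,\ e_\varnothing,\ 0,\ 0,\ \dots\tag{3.1}$$

Consider the pencils in a small open neighborhood of the nominal one for which $A(\theta)$ has positive entries for all $\theta\in\Theta$. They form an open set. It is nonempty, since one can add a small positive constant to all entries of $\bar A_0$.

Take the neighborhood and $\omega_0$ small enough that Proposition 1(iii) holds, products of length $q+1$ have $\infty$-norm at most $1/8$, and all trajectories satisfy
$$\|x_{k+q+1}\|_\infty\le\tfrac18\|x_k\|_\infty+\tfrac18.\tag{3.2}$$
Then $\mathcal R\subseteq[-\frac17,\frac17]^n$, so the instance is regular. Also $\mathcal X\subseteq\mathcal Y_{q+1}$, so $\mathcal M=\mathcal X_q$.

By positivity, the worst disturbance for the first row is always $\omega\mathbf1$. Hence $s_{1,q}(0,\cdot)$ is given by a multi-affine function $p$, which tends to the constant $1$ as $\omega\to0$. With $\Lambda^\dagger$ the pseudoinverse of $\Lambda$, set
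$$x^\star:=\bar x+\Lambda^\dagger(p-\Lambda\bar x).$$
Then $\Lambda x^\star=p$, which is Proposition 1(i). Moreover, $x^\star\to\bar x$ as the pencil tends to the nominal one and $\omega\to0$.

After shrinking the neighborhood and $\omega_0$ again, every trajectory from $x^\star$ is within $1/4$ of (3.1) in the $\infty$-norm up to time $q$. By (3.2), it has norm below $1/2$ afterwards. Thus Proposition 1(ii) holds with $\delta=1/4$, and that proposition completes the proof. ∎

### 3.2. An Obstruction for Three Nonpolytopic Factors

The following theorem is the main technical result.

**Theorem 2.** *If none of the parameter sets $\Theta_1,\Theta_2,\Theta_3$ is a polytope, then $\mathcal P(\Theta_1,\Theta_2,\Theta_3)$ is not conic representable.*

*Proof.* See Appendix A. ∎

**Remark 1.** By duality, the minimal tensor product of three closed, pointed, nonpolyhedral convex cones is never conic representable.

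### 3.3. Characterization of Polytopic Parameter Sets

We use Klee's theorem [20]: a compact convex set is a polytope if all its linear images in $\mathbb R^2$ are polytopes.

**Theorem 3.** *For a parameter set $\Theta$, the following are equivalent.*

*(i) $\Theta$ is a polytope.*

*(ii) $\mathcal M$ is a polytope for every regular instance over $\Theta$.*

*(iii) $\mathcal M$ is conic representable for every regular instance over $\Theta$.*

*(iv) $\mathcal M$ is conic representable for every regular instance over $\Theta$ with $\mathcal X=[-1,1]^{40}$, $\mathcal W=\{0\}$, and determination index three.*

*Proof.* The implication (i)⇒(ii) was recalled in Section 2.2, and (ii)⇒(iii)⇒(iv) is immediate.

If (i) fails, some linear image $\Theta'\subset\mathbb R^2$ of $\Theta$ is not a polytope. By Theorem 2, Theorem 1(ii) applies to $\Theta'$ with $q=3$, $\omega=0$, and $n=1+3+9+27=40$. Composing the resulting map $A(\cdot)$ with the linear map $\Theta\to\Theta'$ gives an instance over $\Theta$ that violates (iv). ∎

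**Remark 2.** A compact parameter region and its convex hull give the same iterates, because $x_k$ is multi-affine in the parameters and $\mathcal X$ is convex. The failure therefore already occurs for families $A_0+tA_1+t^2A_2$ with one scalar parameter $t\in[-1,1]$.

Let $\kappa(\Theta)$ be the supremum of the integers $q\ge0$ such that every regular instance over $\Theta$ with determination index at most $q$ has a semidefinite representable maximal set.

**Corollary 1.** *The possible values of $\kappa(\Theta)$ are exactly $0,1,2$, and $\infty$. Moreover:*

*(i) $\kappa(\Theta)=\infty$ if and only if $\Theta$ is a polytope;*

*(ii) $\kappa(\Theta)=0$ if and only if $\Theta$ is not semidefinite representable;*

*(iii) $\kappa(\Theta)=2$ if $\Theta$ is a convex hull of finitely many ellipsoids and is not a polytope.*

*Proof.* Theorem 3 gives (i) and excludes finite values above two. By Theorem 1, for $q\ge1$ we have $\kappa(\Theta)\ge q$ exactly when $\mathcal P_q(\Theta)$ is semidefinite representable. Duality now gives (ii), and such sets exist by [9].

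Hildebrand [21] proved that the linear maps sending one second-order cone into another form a semidefinite representable cone. Hence $\mathcal P(E,E')$ is semidefinite representable for ellipsoids $E,E'$. For $\Theta=\operatorname{conv}\bigcup_iE_i$, we have $\mathcal P_2(\Theta)=\bigcap_{i,j}\mathcal P(E_i,E_j)$. This gives (iii).

For the value one, let
$$\Theta=\operatorname{conv}\{(\cos\varphi,\sin\varphi,\cos2\varphi,\sin2\varphi):\varphi\in\mathbb R\}.$$
Substituting $t=\tan(\varphi/2)$ and clearing denominators identifies $\mathcal P_q(\Theta)$ with the nonnegative polynomials of degree at most four in each of $q$ variables. For $q=1$, these are sums of squares and form a semidefinite representable cone. For $q=2$, they include the Motzkin polynomial, which is not a sum of squares. By [10, Theorem 3] and duality, the nonnegative polynomials with a given downward closed support do not form a semidefinite representable cone if one of them is not a sum of squares. ∎

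## 4. Random and Norm-Bounded Matrix Families

### 4.1. Gaussian Families

Proposition 1 requires a constraint that is active for all parameter sequences at once. For large random systems, a state with this property is typically present.

**Theorem 4.** *Let $\Theta\subset\mathbb R^d$ be a parameter set that is not a polytope. Fix $\sigma_0,\dots,\sigma_d>0$ such that*
$$\sigma^2:=\max_{\theta\in\Theta}\Big(\sigma_0^2+\sum_{i=1}^d\sigma_i^2\theta_i^2\Big)<1.$$
*Let all entries of the pencil be independent, those of $A_i$ having distribution $N(0,\sigma_i^2/n)$. Let $\mathcal X=[-1,1]^n$ and $\mathcal W=\{0\}$. With probability tending to one as $n\to\infty$, the instance is regular and $\mathcal M$ is not conic representable.*

*Proof.* See Appendix B. ∎

The value $\sigma=1$ is the stability threshold. If $\sigma>1$, the circular law [22] shows that some $A(\theta)$ is unstable with probability tending to one.

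### 4.2. A Single Norm-Bounded Block

The pencils used above do not have the structure $A+B\Delta C$. This model needs a different construction.

**Theorem 5.** *There is a regular instance with $\mathcal W=\{0\}$ and matrix family*
$$\{A+B\Delta C:\Delta\in\mathbb R^{27\times27},\ \|\Delta\|_2\le1\}$$
*whose maximal robust positively invariant set is not conic representable.*

*Proof.* All norms in this proof are Euclidean. Identify $\mathbb R^{27}$ with $(\mathbb R^3)^{\otimes3}$ and let
$$\mathcal S:=\{\pm8^{-1/2}(1,\xi_1)\otimes(1,\xi_2)\otimes(1,\xi_3):\xi_j\in\mathbb R^2,\ \|\xi_j\|=1\}.$$
The section of $\operatorname{conv}\mathcal S$ on which the first coordinate is $8^{-1/2}$ is the convex hull of the points with a plus sign. Its dual cone is $\mathcal P_3$ of the unit disk. By Theorem 2, $\operatorname{conv}\mathcal S$ is not conic representable.

The set $\mathcal S$ is the common zero set, on the unit sphere, of finitely many quadratic forms. Indeed, the $2\times2$ minors of the three flattenings force tensor rank one. With $J=\operatorname{diag}(1,-1,-1)$, the forms $J\otimes I\otimes I$, $I\otimes J\otimes I$, and $I\otimes I\otimes J$ then force the factors to have the stated shape.

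Let $E_1,\dots,E_{m-1}$ be the symmetric matrices of these forms, and put $E_m:=-\sum_{j<m}E_j$. Choose $\eta,\mu>0$ so small that the matrices $P_j:=\mu(I+\eta E_j)^{1/2}$ are defined and $\sum_j\|P_j\|\le1/2$. Set
$$g(y):=\max_{\|v_j\|\le1}\Big\|y+\sum_jP_jv_j\Big\|=\max_{\|u\|=1}\Big(u^\top y+\sum_j\|P_ju\|\Big).$$
For a unit vector $u$, we have $\sum_j\|P_ju\|^2=m\mu^2$. The Cauchy–Schwarz inequality gives $\sum_j\|P_ju\|\le m\mu$, with equality exactly on $\mathcal S$. Hence $g(0)\le1/2$ and $\partial g(0)=\operatorname{conv}\mathcal S$.

Let the state consist of $a_0,\dots,a_{2m}\in\mathbb R^{27}$, $b_0,\dots,b_{2m+1}\in\mathbb R$, and $r_1,\dots,r_{2m}\in\mathbb R^{27}$. With $a_{2m+1}:=0$ and $b_{2m+2}:=0$, define
$$a_i^+=a_{i+1},\qquad b_i^+=b_{i+1},\qquad r_{i+1}^+=r_i,\qquad r_1^+=v:=\Delta z,$$
$$z:=a_0+\sum_{j=1}^mP_jr_{m+j}.$$
This family has the required form. For $k>2m$,
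$$\|z(k)\|\le\tfrac12\max_{1\le i\le2m}\|z(k-i)\|,$$
so it is uniformly exponentially stable. Fix a unit vector $e$ and let
$$\mathcal X:=\{x\in[-4,4]^n:b_0+e^\top r_1\le3\}.$$
Since $\mathcal R=\{0\}$, the instance is regular.

Let $x(y,c)$ be the initial state with $a_0=\dots=a_{m-1}=e$, $a_{2m}=y$, $b_{2m+1}=c$, and all other entries zero. Suppose $\|y\|\le1$ and $|c|\le4$. Induction gives $\|z(k)\|\le2$ for all $k$. Thus the only possible violation is that of $b_0+e^\top r_1\le3$ at time $2m+1$.

The vectors $v(0),\dots,v(m-1)$ range independently over the unit ball, and $z(2m)=y+\sum_jP_jv(m-j)$. Therefore
$$x(y,c)\in\mathcal M\iff c+g(y)\le3.$$
The normal cone of the convex set $\{(y,c):x(y,c)\in\mathcal M\}$ at $(0,3-g(0))$ is consequently generated by $\partial g(0)\times\{1\}$. If $\mathcal M$ were conic representable, this cone and its section $\operatorname{conv}\mathcal S$ would be too, a contradiction. ∎

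## 5. Conclusion

Among compact convex parameter sets, only polytopes guarantee an exact conic representation of the maximal robust positively invariant set for all regular instances. For every other shape, each of the three iterations of [1] can leave the class of conic representable sets at its third step.

Two questions remain open here. One is which parameter sets have $\kappa(\Theta)=2$. The other is the smallest state dimension in which a semialgebraic parameter set can fail. It is at most 40 by Theorem 3, and at least three because planar convex semialgebraic sets are semidefinite representable [23].

## Appendix

### A. Proof of Theorem 2

Suppose that $\mathcal P:=\mathcal P(\Theta_1,\Theta_2,\Theta_3)$ is conic representable.

**Step 1: Reduction to planar arcs.** Replacing the $\Theta_j$ by linear images replaces $\mathcal P$ by a linear preimage. By Klee's theorem, we may assume that each $\Theta_j$ is planar.

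Each $\Theta_j$ is cut out by the members of $\mathcal P$ that depend only on the $j$th argument, so it is definable. It has infinitely many extreme points. By (D3), after a reflection if necessary, its lower boundary contains an arc
$$\gamma_j(t_j)=(t_j,\phi_j(t_j)),\qquad t_j\in I_j,$$
with $\phi_j$ definable and analytic and $\phi_j''>0$. Write $I:=I_1\times I_2\times I_3$ and $\gamma(t):=(\gamma_1(t_1),\gamma_2(t_2),\gamma_3(t_3))$.

**Step 2: A common form of certificate.** Take a strictly feasible representation (2.1) of $\mathcal P$, and apply (2.2) to evaluation at $\gamma(t)$. By (D1), there are definable functions $z(t)\in\mathcal K^*$ and $c(t)\ge0$ such that every $p\in\mathcal P$ satisfies
$$p(\gamma(t))=\langle z(t),Y\rangle+c(t),\qquad t\in I,$$
for some $Y\in\mathcal K$ that depends only on $p$.

A semidefinite block $b$ contributes $\|Y_b^{1/2}z_b(t)^{1/2}\|_F^2$. This is a sum of squares of linear combinations of the entries of $z_b(t)^{1/2}$.

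For any other block, the dual cone is pointed, because the primal cone has interior points. Unless it is zero, it has a definable compact base of dimension at most two. By Carathéodory's theorem and (D1), $z_b(t)$ is a sum of three terms $\lambda(t)\zeta(t)$, where $\lambda\ge0$ and $\zeta$ are definable and $\zeta(t)$ is an extreme point of the base.

Using (D2) and (D3), shrink $I$ so that each term falls into one of two cases.

- The function $\lambda$ is zero or $\zeta$ is constant. The term then contributes a nonnegative multiple of $(\sqrt{\lambda(t)})^2$.
- The function $\lambda$ is positive, and $\zeta(t)$ moves along one arc from (D3), with an analytic arc parameter whose gradient never vanishes.

After shrinking $I$ once more, every $p\in\mathcal P$ has an expression
$$p(\gamma(t))=G(t)^\top ZG(t)+\sum_{m=1}^M\lambda_m(t)\,\chi_m(u_m(t)).\tag{A.1}$$
The vector $G$ and the functions $\lambda_m>0$ and $u_m:I\to J_m$ are analytic and independent of $p$, and $\nabla u_m\ne0$. Only $Z\succeq0$ and the functions $\chi_m$ depend on $p$. Each $\chi_m$ is nonnegative on the open interval $J_m$ and belongs to $\operatorname{span}\{1,u,\psi_m(u)\}$, where $\psi_m$ is a fixed analytic function with $\psi_m''\ne0$.

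Translate $t$ so that $0\in I$. Apply an affine change of coordinates to each $\Theta_j$ so that $\phi_j(s)=s^2+O(s^3)$.

**Step 3: Test functions.** The Choi–Lam polynomial [15]
$$f_0(t)=1+t_1^2t_2^2+t_2^2t_3^2+t_3^2t_1^2-4t_1t_2t_3$$
is nonnegative by the arithmetic–geometric mean inequality. It is not a sum of squares: its Newton polytope allows only $1,t_1t_2,t_2t_3,t_3t_1$ in the squared polynomials, and no product of two of these is $t_1t_2t_3$.

Sums of squares of degree at most six form a closed cone. We can therefore fix $\eta>0$ such that
$$f:=f_0+\eta\prod_{j=1}^3(1+t_j^2)$$
is not a sum of squares.

Let $F$ be the trilinear form on $(\mathbb R^3)^3$ whose value at the vectors $(1,t_j,t_j^2)$ is $f(t)$. The closed conic hull of the vectors $(1,s,s^2)$ has the compact base
$$\mathcal D:=\{(v_0,v_1,v_2):v_0,v_2\ge0,\ v_0+v_2=1,\ v_1^2\le v_0v_2\}.$$
Since $f_0\ge0$, trilinearity and continuity give $F\ge\eta$ on $\mathcal D^3$. For $\epsilon>0$, define
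$$T_\epsilon(a,b):=(1,a/\epsilon,b/\epsilon^2),\qquad p_\epsilon(\xi_1,\xi_2,\xi_3):=F(T_\epsilon\xi_1,T_\epsilon\xi_2,T_\epsilon\xi_3).$$
We claim that $p_\epsilon\in\mathcal P$ for all small $\epsilon$.

Every $(a,b)\in\Theta_j$ with $a\in I_j$ satisfies $b\ge\phi_j(a)$. By convexity, $b>0$ on $\Theta_j\setminus\{0\}$. It follows that $a^2/b$ is bounded on this set and has upper limit at most one at the origin. Consider the positive multiple
$$v=\frac{(\epsilon^2,\epsilon a,b)}{\epsilon^2+b}$$
of $T_\epsilon(a,b)$. At the origin it equals $(1,0,0)$. Elsewhere it satisfies
$$v_0,v_2\ge0,\qquad v_0+v_2=1,\qquad v_1^2=(a^2/b)\,v_0v_2.$$
These vectors are therefore uniformly bounded.

Let $\epsilon\to0$ along a sequence on which $(a,b)\in\Theta_j$ and $v$ converge. If $(a,b)\to0$, the displayed relations put the limit of $v$ in $\mathcal D$. Otherwise $v\to(0,0,1)\in\mathcal D$. Thus the distance from $v$ to $\mathcal D$ tends to zero uniformly over $\Theta_j$. As $F\ge\eta$ on $\mathcal D^3$, the claim follows.

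Furthermore, $T_\epsilon\gamma_j(\epsilon t_j)\to(1,t_j,t_j^2)$. Hence
$$p_\epsilon(\gamma(\epsilon t))\to f(t)\quad\text{uniformly on }Q:=[-1,1]^3.\tag{A.2}$$

**Step 4: Passage to the limit.** Apply (A.1) to $p_\epsilon$ at the point $\epsilon t$. Its $M+1$ terms are nonnegative, so by (A.2) each is uniformly bounded on $Q$. We show that, along a subsequence, each converges to a sum of squares of polynomials.

For the first term, choose a basis $g_1,\dots,g_r$ of the span of the entries of $G$ that is adapted to the order of vanishing at $0$. Its lowest-order Taylor forms $\bar g_i$, of degrees $d_i$, are then linearly independent. We have
$$G_\epsilon(t):=(\epsilon^{-d_i}g_i(\epsilon t))_i\to\bar G(t):=(\bar g_i(t))_i$$
uniformly on $Q$, and the first term equals $G_\epsilon^\top Z_\epsilon G_\epsilon$ for some $Z_\epsilon\succeq0$. Its integral over $Q$ is bounded, while
$$\int_QG_\epsilon G_\epsilon^\top\to\int_Q\bar G\bar G^\top\succ0.$$
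Thus $Z_\epsilon$ is bounded. Along a subsequence, the term converges to $\bar G^\top Z\bar G$ with $Z\succeq0$.

For each remaining term, drop the index $m$, put $u_0:=u(0)$, and write
$$\chi_\epsilon(u_0+\epsilon s)=a_\epsilon+b_\epsilon s+c_\epsilon\psi_\epsilon(s),$$
where
$$\psi_\epsilon(s):=\frac{2\,[\psi(u_0+\epsilon s)-\psi(u_0)-\epsilon s\psi'(u_0)]}{\epsilon^2\psi''(u_0)}\to s^2$$
locally uniformly. In (A.1), this expression is multiplied by $\lambda(\epsilon t)\to\lambda(0)>0$ and evaluated at
$$s=\frac{u(\epsilon t)-u_0}{\epsilon}\to\nabla u(0)^\top t.$$

Choose three points of $Q$ at which this nonzero linear form takes distinct values. The corresponding evaluation matrices converge to an invertible Vandermonde matrix, so $(a_\epsilon,b_\epsilon,c_\epsilon)$ is bounded. Any limit $a+bs+cs^2$ is nonnegative on all of $\mathbb R$, because $u_0+\epsilon s\in J$ for each fixed $s$ and all small $\epsilon$. It is therefore a sum of squares, and so is the limit of the term.

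By (A.2), $f$ agrees on $Q$, and hence everywhere, with a sum of squares of polynomials. This contradicts the choice of $\eta$. ∎

### B. Proof of Theorem 4

Limits below are in probability, and bounds hold with probability tending to one.

We use strong asymptotic freeness of real Gaussian matrices [24], in the Fock space model of [25]. Let $S_0,\dots,S_d,T_0,\dots,T_d$ be creation operators on a full Fock space. They are isometries with mutually orthogonal ranges, and their adjoints annihilate the vacuum vector. Put $C_i:=\sigma_i(S_i+T_i^*)$. For every fixed polynomial in the $A_i$ and their transposes, the operator norm and normalized trace converge to the norm and vacuum expectation of the same polynomial in the $C_i$ and their adjoints.

**Stability.** The operator corresponding to $A(\theta)$ is $S(\theta)+T(\theta)^*$, where both summands have norm at most $\sigma$. Since $T(\theta)^*S(\theta')=0$, a product of $K$ such operators expands into at most $K+1$ nonzero terms. Its norm is at most $(K+1)\sigma^K$.

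Fix $K$ with $(K+1)\sigma^K<1/2$. The bounds $\|A_i\|_2\le3\sigma_i$ and a finite net of $\Theta^K$ show that all products of length $K$ from $A(\Theta)$ have norm at most $1/2$. The family is thus uniformly exponentially stable in the Euclidean norm, with constants $c,\rho$ independent of $n$. Since $\mathcal R=\{0\}$, the instance is regular.

**An entrywise estimate.** Let $e_1$ be the first standard basis vector, and let $\sigma_\alpha$ be the product of the $\sigma_i$ along a word $\alpha$. For fixed words $\alpha,\beta$, we claim that
$$\|A_\alpha A_\beta^\top e_1-\delta_{\alpha\beta}\sigma_\alpha^2e_1\|_\infty\to0.\tag{B.1}$$

The matrix $B=A_\alpha A_\beta^\top$ has bounded norm, and its normalized trace tends to $\delta_{\alpha\beta}\sigma_\alpha^2$. Its law is invariant under orthogonal conjugation. Hence $Be_1$ has the law of $(o_\ell^\top Bo_1)_\ell$, where the $o_\ell$ are the columns of an independent Haar orthogonal matrix.

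Concentration on the sphere gives $o_1^\top Bo_1-\operatorname{tr}B/n\to0$. Given $B$ and $o_1$, each other column is uniform on the unit sphere of $o_1^\perp$. A union bound gives
$$\max_{\ell\ge2}|o_\ell^\top Bo_1|=O\big(\|B\|_2\sqrt{\log n/n}\big).$$
This proves (B.1).

**The boundary point.** Take $H_1=e_1^\top$. The Gram matrix
$$\Gamma=(e_1^\top A_\alpha A_\beta^\top e_1)_{|\alpha|=|\beta|=3}$$
tends to $\operatorname{diag}(\sigma_\alpha^2)$, so Proposition 1(iii) holds with $q=3$. Let $y$ solve $(\Gamma y)_\alpha=\delta_{\alpha,000}$, and set
$$x^\star:=\sum_{|\beta|=3}y_\beta A_\beta^\top e_1.$$
Then $e_1^\top A_\alpha x^\star=\delta_{\alpha,000}$ for $|\alpha|=3$, which gives Proposition 1(i).

We have $y_\beta\to\sigma_0^{-6}\delta_{\beta,000}$ and $\|x^\star\|_2\to\sigma_0^{-3}$. Choose $k_0>3$, independent of $n$, with $2c\rho^{k_0}\sigma_0^{-3}\le1/2$. Every trajectory from $x^\star$ then has $\|x_k\|_\infty\le1/2$ for $k\ge k_0$.

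For the finitely many words with $|\alpha|<k_0$, (B.1) gives
$$\|A_\alpha x^\star-\delta_{\alpha,000}\,e_1\|_\infty\to0.$$
Uniformly over parameter sequences, it follows that $\|x_3-e_1\|_\infty\to0$ and that $\|x_k\|_\infty\to0$ for all other $k<k_0$. Thus Proposition 1(ii) holds with $\delta=1/2$. Proposition 1 and Theorem 2 show that $\mathcal M$ is not conic representable. ∎
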